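# Short Proofs for Linear Ensemble Methods in Multiclass Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guermeur and Paugam-Moisy described the optimal linear combinations of class posterior probability estimates for two training criteria: least squares determines a single function, and the $L_1$ criterion selects a single expert. We obtain each statement from one displayed computation. For the $L_1$ criterion, two comparisons of an average with a maximum replace the study of the vertices of a polyhedron, and give all the solutions in closed form. For least squares, the classical midpoint identity suffices. Two counterexamples fix the sense in which the original statements are true. A short count also improves the original bound on the sample complexity.

**Keywords:** Classifier combination, linear regression, model selection

**Résumé**

Guermeur et Paugam-Moisy ont décrit les combinaisons linéaires optimales de classifieurs pour deux critères : les moindres carrés déterminent une seule fonction, et le critère $L_1$ retient un seul expert. Nous déduisons chaque énoncé d'un seul calcul, qui fournit dans le second cas toutes les solutions. Deux contre-exemples précisent la portée des énoncés d'origine. Un bref dénombrement améliore en outre la borne sur la taille de l'échantillon.

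**Mots-clés :** Combinaison de classifieurs, régression linéaire, sélection de modèle

## 1 Introduction

Multivariate Linear Regression (MLR) on the outputs of several classifiers was studied as an ensemble method in [5, 6]. The case of one classifier also appears in compositional data analysis [3]. The main result of the report of Guermeur and Paugam-Moisy [6] characterizes the optimal combiners. It has two parts, one for the quadratic criterion (their Theorem 1) and one for the $L_1$ criterion (their Theorem 2).

The second part has the longer proof, and we know of no proof of it other than theirs. It locates an optimum at a vertex of the feasible polyhedron, then shows by a perturbation that no vertex involves two classifiers. Our contribution is to replace this argument with a direct inequality, which also proves more. For the first part, we use the textbook uniqueness argument for least-squares fits (see for instance [8, Lemma 1]). It is shorter than the proof in [6], but we claim no simplification over the textbook. We add the hypothesis that the sample version needs, and show that it cannot be dropped. The proofs of both parts rely on no outside result. The sample complexity is treated last, as a complement.

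## 2 Statement of the training problem

There are $Q\ge 2$ categories $C_1,\dots,C_Q$ and $P$ classifiers, or experts, $f_1,\dots,f_P$. Each $f_l=[f_{l,m}]$ maps a space $X$ into the simplex

$$U=\Big\{u\in\mathbb R_+^Q : \sum_k u_k=1\Big\}.$$

Let $F(x)\in U^P$ be the concatenation of their outputs. The linear span $W$ of $U^P$ consists of the vectors whose $P$ blocks have equal sums, so its dimension is $d=P(Q-1)+1$. A vector $v=[v_k]\in\mathbb R^{PQ^2}$ defines the combiner $g_v$, with components

$$g_{v,k}(x)=v_k^TF(x)=\sum_{l,m}v_{k,l,m}\,f_{l,m}(x).$$

Training is the following problem, which is Problem 2 of [6].

**Problem 1** *Minimize $J(v)$ over the set $V$ of vectors $v\ge0$ such that $\sum_k(v_{k,l,m}-v_{k,l,Q})=0$ for all $(l,m)$ and $\sum_{k,l,m}v_{k,l,m}=Q$.*

The first equalities say that $\sum_k v_{k,l,m}$ is a number $\alpha_l$ independent of $m$. The sum of all the coefficients is then $Q\sum_l\alpha_l$. The constraints therefore read

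$$v\ge 0,\qquad \sum_k v_{k,l,m}=\alpha_l\ \text{ for all }(l,m),\qquad \sum_l\alpha_l=1. \tag{1}$$

The set $V$ is convex and compact. For $v\in V$, the components of $g_v(x)$ are non-negative and sum to $\sum_l\alpha_l=1$, so $g_v(x)\in U$.

The category of $x$ is coded by a vector $y$ of the canonical basis of $\mathbb R^Q$. We write $\mathbb E$ for the expectation under an arbitrary distribution $\mu$ of the pair $(x,y)$. This covers both the true distribution and the empirical distribution of a sample. The two criteria are

$$J_2(v)=\tfrac12\,\mathbb E\,\|y-g_v(x)\|_2^2,\qquad J_1(v)=\mathbb E\,\|y-g_v(x)\|_1 .$$

## 3 Solutions for the two training criteria

We begin with the quadratic criterion.

**Theorem 1** *If $v$ and $v'$ solve Problem 1 for $J_2$, then $g_v=g_{v'}$ $\mu$-almost everywhere. If $\mu$ is the empirical distribution of a sample $\{(x_i,y_i)\}$, then every $v_k-v'_k$ is orthogonal to the span $L$ of the vectors $F(x_i)$. In particular, when $L=W$, all the solutions compute the same function on the whole of $X$.*

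The midpoint of $v$ and $v'$ belongs to $V$, and the parallelogram law gives

$$J_2\Big(\frac{v+v'}2\Big)=\frac{J_2(v)+J_2(v')}2-\frac18\,\mathbb E\,\|g_v(x)-g_{v'}(x)\|_2^2 .$$

The left-hand side cannot be below the minimum, so the expectation vanishes. For a sample, this means that $(v_k-v'_k)^TF(x_i)=0$ for all $k$ and $i$. $\square$

The condition $L=W$ is implicit in [6], where orthogonality to the sample is extended to $U^P$ without comment. It holds almost surely for $d$ or more independent examples, provided that the law of $F(x)$ gives no mass to any proper subspace of $W$: each new example then raises the rank until it reaches $d$.

The condition cannot be omitted. Take any inputs $x_1,\dots,x_n$ and any $x$ with $F(x)\notin L$, and choose $w\perp L$ with $w^TF(x)>0$. Form the sample in which each $x_i$ occurs once with each label. Start from the vector whose coefficients all equal $1/(PQ)$, add $tw$ to $v_1$ and subtract $tw$ from $v_2$. For small $|t|$, the result satisfies (1). Its output at each $x_i$ is $(1/Q,\dots,1/Q)$, the mean of the labels there, so it minimizes $J_2$. Yet it assigns $x$ to $C_1$ when $t>0$, and to $C_2$ when $t<0$.

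We turn to the $L_1$ criterion. Given any map $\sigma$ from $\{1,\dots,Q\}$ to itself, let $f_l^\sigma$ be the expert $f_l$ with its $m^{th}$ output credited to category $\sigma(m)$. This *relabelled expert* is the combiner with $v_{\sigma(m),l,m}=1$ for every $m$ and all other coefficients zero. It satisfies (1) and involves no classifier but $f_l$. Put

$$b_{k,l,m}=\mathbb E\,[\,y_k\,f_{l,m}(x)\,],\qquad S_l=\sum_m\max_k b_{k,l,m}.$$

**Theorem 2** *Let $l^*$ maximize $S_l$ and, for each $m$, let $\sigma(m)$ be an index $k$ maximizing $b_{k,l^*,m}$. Then the single relabelled expert $f_{l^*}^\sigma$ solves Problem 1 for $J_1$, and the minimum is $2(1-S_{l^*})$.*

If $y$ codes $C_c$ and $u\in U$, then $\|y-u\|_1=(1-u_c)+\sum_{k\ne c}u_k=2(1-y^Tu)$. Hence, by (1), every $v\in V$ satisfies

$$1-\tfrac12J_1(v)\;=\;\sum_{l,m}\sum_k v_{k,l,m}\,b_{k,l,m}\;\le\;\sum_l\alpha_l\,S_l\;\le\;S_{l^*}. \tag{2}$$

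For $f_{l^*}^\sigma$, the left-hand side equals $\sum_m b_{\sigma(m),l^*,m}=S_{l^*}$. $\square$

The identity for $\|y-u\|_1$ is well known (see for instance [4]), and [6] already treats the problem as a linear program. The first inequality in (2) is the usual argument for the optimality of Bayes' rule, applied to each output of each expert.

The cases of equality in (2) give all the solutions. A vector $v\in V$ is optimal if and only if

$$v_{k,l,m}>0\ \Longrightarrow\ S_l=S_{l^*}\ \text{ and }\ b_{k,l,m}=\max_j b_{j,l,m}.$$

What [6] proves under the name of selecting the best expert is that some optimal solution has non-zero coefficients for one classifier only. Theorem 2 contains this statement. It cannot be strengthened to say that one of the unmodified $f_l$ is optimal. Take $P=1$ and $Q=2$, and let both $f_1(x)$ and the true posterior be constantly $(2/3,1/3)$. The loss of $f_1$ is $8/9$, whereas crediting both outputs to $C_1$ gives $2/3$. By the condition above, the unmodified $f_l$ is optimal exactly when $S_l=S_{l^*}$ and $b_{m,l,m}=\max_k b_{k,l,m}$ for all $m$.

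## 4 Bound on the sample complexity

Let $h_v(x)$ be the index of the largest component of $g_v(x)$, with ties going to the largest index, as in the threshold network of [6]. Let $R(h_v)$ be its probability of error, and $R_s(h_v)$ its frequency of error on an i.i.d. sample $s$ of size $N$. Let $\Pi(n)$ be the largest number of patterns of correct and incorrect answers that the functions $h_v$ produce on $n$ labelled examples.

This section uses the same two published results as the corresponding section of [6].

* **Relative deviations** (see [1]). For $\epsilon\in\,]0,1[$ and $\gamma\in\,]0,1]$, the probability $\rho$ that some $v\in V$ satisfies both $R(h_v)>\epsilon$ and $R_s(h_v)\le(1-\gamma)R(h_v)$ is at most $4\,\Pi(2N)\exp(-\gamma^2\epsilon N/4)$.
* **Sauer's lemma** [7], applied to the homogeneous half-spaces of $\mathbb R^D$, whose VC dimension is $D$. Given $n\ge D$ vectors $z_j\in\mathbb R^D$, the tests $\theta^Tz_j>0$ have at most $(en/D)^D$ joint outcomes as $\theta$ ranges over $\mathbb R^D$.

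**Theorem 3** *Let $D=(Q-1)d$. Then $\Pi(n)\le(en/d)^D$ for $n\ge d$. Moreover, for $\delta\in\,]0,1]$, we have $\rho\le\delta$ whenever*

$$N\ \ge\ \frac8{\gamma^2\epsilon}\left[\ln\frac4\delta+(Q-1)\,d\,\ln\frac{16(Q-1)}{\gamma^2\epsilon}\right]. \tag{3}$$

The bound of [6] has $Q(Q-1)/2$ in place of $Q-1$, and $48$ in place of $16$, so it follows from (3). No auxiliary network is needed. Following Daniely, Sabato and Shalev-Shwartz [2, proof of Theorem 3.1], we only compare the true category with its competitors.

An example $x$ of category $C_c$ is classified correctly if and only if $g_{v,c}(x)-g_{v,k}(x)>0$ holds for all $k>c$, and $g_{v,k}(x)-g_{v,c}(x)>0$ fails for all $k<c$. Each of these differences is a linear form in the vector $\theta\in W^{Q-1}\simeq\mathbb R^D$ made of the orthogonal projections of $v_1-v_Q,\dots,v_{Q-1}-v_Q$ on $W$. The pattern on $n$ examples is thus determined by $n(Q-1)$ tests, and Sauer's lemma gives

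$$\Pi(n)\le\left(\frac{en(Q-1)}D\right)^D=\left(\frac{en}d\right)^D .$$

Now assume (3), which implies $2N\ge d$, and put $a=\gamma^2\epsilon/8$. The inequality $et\le e^t$ at $t=aN/D$ yields

$$\rho\le4\left(\frac{2(Q-1)}a\cdot\frac{e\,aN}D\right)^De^{-2aN}\le4\left(\frac{2(Q-1)}a\right)^De^{-aN}\le\delta,$$

the last inequality being (3). $\square$

## 5 Discussion

The original proof of Theorem 2 needs the theorem that a linear program has an optimal vertex. It then chooses a positive coefficient for every output of two classifiers, builds two perturbed vectors, and checks that both are feasible. None of these steps remains in (2), which exhibits the optimum directly. Once the averages $b_{k,l,m}$ are known, training for the $L_1$ criterion takes $O(PQ^2)$ additions and comparisons.

The description of the vertices, which was the main step in [6], becomes a consequence. The two inequalities in (2), and their attainment by a relabelled expert, hold for any real array $b$. Since each vertex of a polytope is the unique maximizer of some linear form, each vertex of $V$ is a relabelled expert.

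For Theorem 1, the midpoint identity removes the Kronecker product, the gradient and the discussion of descent directions. For the true risk, the solution is always unique almost everywhere. For the sample risk, it is determined at every $x$ such that $F(x)$ lies in the span of the training vectors, and the example of Section 3 shows that no more can be guaranteed in general.
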